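# A Short Convergence Proof for Policy Mirror Ascent in Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Recursive Mirror Ascent (SRMA) is a policy search method that combines mirror steps with importance-weighted gradient tracking. The main theorem of Bedi et al. (2022) states that it brings the mean squared Bregman gradient below $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations with constant batch size. We give a short, self-contained proof, both for general non-convex objectives and for policy search. The two gradient estimates of SRMA are gradients of one random function, whose Hessian is bounded by the product rule. This single bound replaces the separate lemmas on smoothness of the return, continuity of the estimator, and variance of the importance weights. It also shows that the assumption of uniformly bounded weight variance, which Cauchy policies violate, can be dropped when the tracking parameter is a large enough multiple of the step size.

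## 1. Introduction

Policy gradient methods for reinforcement learning (RL) optimize a non-convex return from sampled trajectories. For such objectives, the classical guarantee for stochastic mirror descent needs batches that grow with the target accuracy (Ghadimi et al., 2016). Bedi et al. (2022) avoid this by feeding the mirror step with the recursive estimator of Cutkosky & Orabona (2019), corrected by importance sampling (IS). Their main result, Theorem 4.9 in the January 2022 arXiv version, is the subject of this paper.

A proof has an optimization part and an RL part. Short arguments for the optimization part are known in Euclidean geometry (Liu et al., 2020; Jiang et al., 2026, Theorem 1). They assume that the objective is smooth and that estimates at nearby points are close in mean square. In RL, establishing these two properties is most of the work.

The usual route proves smoothness of the return and Lipschitz continuity of the unweighted estimator. It then controls the effect of the weights by a Taylor expansion of a Rényi divergence (Xu et al., 2019a;b), under the variance assumption of Papini et al. (2018). Yuan et al. (2020), Huang et al. (2022) and Bedi et al. (2022) build on this route. We ask:

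*Can one elementary estimate replace this chain of lemmas?*

It can, if the weight is never separated from the score that it multiplies. Together they form the gradient of the weight, and one more differentiation gives all the required continuity.

| Step | Bedi et al. (2022) | This paper |
|---|---|---|
| Unbiasedness | cited from Bedi et al. (2021) | differentiate $\mathbb E\hat F=F$ |
| Smoothness of the return | cited from K. Zhang et al. (2020) | bound (10) in mean |
| Closeness of the two estimates | two-part split, cited variance lemma, moments of the horizon | bound (10) in mean square |
| Convergence | Lyapunov function, for $C_1>2/\zeta$ | two sums, for all $C_1>0$ |
| Removing the IS assumption | not treated | bound (10) pathwise |

*Table 1. The two proofs compared. Notation is defined in Sections 2–4.*

Our contributions are the following.

- We derive all the RL estimates from one application of the product rule (Lemma 4.8).
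- We prove the main theorem for the average over iterations, for any initialization, and for every $C_1>0$ (Theorem 4.10). The proof uses no outside result on policy gradients or mirror descent.
- We remove the IS assumption for large $C_1$, with the algorithm unchanged (Theorem 4.11).

Several ingredients are borrowed. Viewing a policy gradient estimate as the derivative of an importance-sampled return appears in Tang & Abbeel (2010) and, for higher derivatives, in Foerster et al. (2018). Xu et al. (2019a) bound the Hessian of the trajectory density to prove smoothness, and Shen et al. (2019) estimate gradient differences by sampled Hessians. Our Lemma 4.9 is the standard summation argument of Yuan et al. (2020) and Liu et al. (2020), condensed and written for mirror steps.

That short steps keep the weights bounded was used by J. Zhang et al. (2021), who truncate the step, and by Barakat et al. (2023), who normalize it. Paczolay et al. (2026) and Cesani et al. (2026) change the sampling distribution instead. These modified methods have better rates than the one studied here.

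## 2. Markov Decision Problems

Consider a Markov decision process with initial state $s_0$, rewards $r_t=r(s_t,a_t)$ and discount factor $\gamma\in(0,1)$. Actions are drawn from a density $\pi_\theta(\cdot|s)$ with $\theta\in\mathbb R^d$. We minimize the negative return

$$F(\theta)=-\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^t r_t .$$

Norms are Euclidean for vectors and operator norms for matrices.

**Example 1 (Cauchy parametrization).** Let $\pi_\theta(a|s)\propto f\big((a-\varphi(s)^\top\theta)/\sigma\big)$, where $f(z)=1/(1+z^2)$ and $\|\varphi(s)\|\le D$. We have

$$\frac{|f'|}{f}=\frac{2|z|}{1+z^2}\le1,\qquad \frac{|f''|}{f}=\frac{|6z^2-2|}{(1+z^2)^2}\le2 .$$

Hence, with $B=D/\sigma$,

$$\|\nabla_\theta\pi_\theta\|\le B\pi_\theta,\qquad \|\nabla^2_\theta\pi_\theta\|\le 2B^2\pi_\theta. \tag{1}$$

Only (1) will be used. It holds, for some $B$, for every positive $C^2$ policy whose logarithm has bounded first and second derivatives.

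### 2.1. One Function Behind Both Estimates

Run $\pi_\theta$ up to an independent horizon $T$ with $\mathbb P(T\ge t)=\gamma^{t/2}$ for $t=0,1,\dots$. For $x\in\mathbb R^d$, define

$$w_t(x)=\prod_{h=0}^t\frac{\pi_x(a_h|s_h)}{\pi_\theta(a_h|s_h)},\qquad \hat F(x)=-\sum_{t=0}^{T}\gamma^{t/2}r_t\,w_t(x). \tag{2}$$

Then

$$\nabla\hat F(x)=-\sum_{t=0}^T\gamma^{t/2}r_t\,w_t(x)\sum_{h=0}^t\nabla\log\pi_x(a_h|s_h).$$

Up to sign, this is the importance-weighted estimator of Bedi et al. (2022). At $x=\theta$ all weights equal one, and it is their on-policy estimator.

## 3. Stochastic Recursive Mirror Ascent

Let $\psi$ be differentiable and $\zeta$-strongly convex, with Bregman divergence $D_\psi$. Fix $\eta>0$, $\beta\in(0,1]$ and deterministic $\theta_0,\theta_1,g_0$. The *standard initialization* is $g_0=0$ and $\theta_1=\theta_0$.

**Algorithm 1 (SRMA, in minimization form).** For $k=1,2,\dots$, draw one sample $\xi_k$. From it, form estimates $u_k$ of $\nabla F(\theta_k)$ and $v_k$ of $\nabla F(\theta_{k-1})$, which coincide if $\theta_k=\theta_{k-1}$. Set

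$$g_k=(1-\beta)(g_{k-1}-v_k)+u_k,\qquad \theta_{k+1}=\arg\min_\theta\Big\{\langle g_k,\theta\rangle+\tfrac1\eta D_\psi(\theta,\theta_k)\Big\}. \tag{3}$$

In policy search, $\xi_k$ is a trajectory of $\pi_{\theta_k}$, and $\hat F_k$ is the function (2) built from it. The estimates are $u_k=\nabla\hat F_k(\theta_k)$ and $v_k=\nabla\hat F_k(\theta_{k-1})$.

**Optimality Criteria.** Stationarity is measured by the Bregman gradient $G_k=(\theta_k-\theta_{k+1})/\eta$. First-order optimality in (3) and strong convexity give the familiar inequalities (Ghadimi et al., 2016)

$$\langle g_k,G_k\rangle\ge\tfrac1\eta\langle\nabla\psi(\theta_k)-\nabla\psi(\theta_{k+1}),G_k\rangle\ge\zeta\|G_k\|^2,\qquad\text{so}\quad \|G_k\|\le\|g_k\|/\zeta. \tag{4}$$

## 4. Convergence Analysis

Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_{k-1}$. Assumptions 4.1–4.6 are those of Bedi et al. (2022), with the same numbers. The first two concern policy search only.

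**Assumption 4.1 (Boundedness).** $|r|\le U_R$, and the policy is that of Example 1 or any positive $C^2$ policy satisfying (1).

**Assumption 4.2 (IS variance).** $\operatorname{Var}(w_T(x))\le C$ for all $x$ and $\theta$.

The others concern a general objective $F$ and are required for all $k\ge1$.

**Assumption 4.3.** $\mathbb E[u_k|\mathcal F_k]=\nabla F(\theta_k)$.

**Assumption 4.4.** $\mathbb E\|u_k-\nabla F(\theta_k)\|^2\le m_0+m_1\mathbb E\|\nabla F(\theta_k)\|^2$, where $m_0>0$ and $m_1\ge0$.

**Assumption 4.5.** $\mathbb E\|\nabla F(\theta_k)-G_k\|^2\le m_2+m_3\mathbb E\|G_k\|^2$, where $m_2>0$ and $m_3\ge0$.

**Assumption 4.6.** $\nabla F$ is $L$-Lipschitz.

**Assumption 4.7.** $\Delta:=F(\theta_1)-\inf F<\infty$, $\ \mathbb E[v_k|\mathcal F_k]=\nabla F(\theta_{k-1})$, and $\mathbb E\|u_k-v_k\|^2\le\ell^2\,\mathbb E\|\theta_k-\theta_{k-1}\|^2$.

Bedi et al. do not list Assumption 4.7, but their proof uses all of it. Their Appendix B derives the conditions on $v_k$ for policy search, with $\ell^2=L_1$, and their Appendix C telescopes $F$. We too prove these conditions for policy search. Remark 2 shows that they cannot be omitted for general objectives.

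The first lemma contains the whole RL part. Put

$$M=\frac{U_RB}{(1-\sqrt\gamma)^2},\qquad H(q)=U_RB^2\sum_{t\ge0}(t+1)(t+2)q^t=\frac{2U_RB^2}{(1-q)^3},\qquad \bar\ell=\gamma^{-1/4}H(\gamma^{1/4}).$$

**Lemma 4.8.** *Under Assumption 4.1, the function (2) satisfies $\mathbb E\nabla\hat F(x)=\nabla F(x)$ and $\|\nabla\hat F(\theta)\|\le M$. Moreover:*

*(a) $\nabla F$ is $H(\gamma)$-Lipschitz.*

*(b) Under Assumption 4.2, $\ \mathbb E\|\nabla\hat F(x)-\nabla\hat F(\theta)\|^2\le(1+C)H(\sqrt\gamma)^2\|x-\theta\|^2$.*

*(c) If $B\|x-\theta\|\le\frac14\log\frac1\gamma$, then $\|\nabla\hat F(x)-\nabla\hat F(\theta)\|\le\bar\ell\,\|x-\theta\|$ on every trajectory.*

The proof is in Appendix A. Part (c) is needed only for Theorem 4.11.

The second lemma is the optimization part. Write the tracking update as $g_k=(1-\beta)g_{k-1}+z_k$, and define

$$z_k=\beta u_k+(1-\beta)(u_k-v_k),\qquad n_k=z_k-\mathbb E[z_k|\mathcal F_k],\qquad e_k=g_k-\nabla F(\theta_k). \tag{5}$$

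**Lemma 4.9.** *Let $u_k$ and $v_k$ be conditionally unbiased, let $\nabla F$ be $L$-Lipschitz, and let $L\eta\le\zeta/2$. Then*

$$\zeta^2\sum_{k=1}^K\mathbb E\|G_k\|^2\le\frac{4\zeta\Delta}{\eta}+\frac2\beta\Big(\|e_0\|^2+\sum_{k=1}^K\mathbb E\|n_k\|^2\Big). \tag{6}$$

The proof is in Appendix B. To state the main theorem, set

$$V=m_0+2m_1m_2,\qquad m=2m_1(1+m_3),\qquad R_0=\|e_0\|^2+2\ell^2\|\theta_1-\theta_0\|^2 .$$

**Theorem 4.10.** *Let Assumptions 4.3–4.7 hold. In policy search, Assumptions 4.1–4.2 imply them. Fix any $C_1>0$, and let*

$$\beta=C_1\eta,\qquad \eta\le\eta_0:=\min\Big\{\frac1{C_1},\ \frac{\zeta}{2L},\ \frac{\zeta^2}{8(C_1m+\ell^2/C_1)}\Big\}.$$

*Then, for every $K\ge1$,*

$$\frac1K\sum_{k=1}^K\mathbb E\|G_k\|^2\le\frac{8\Delta}{\zeta\eta K}+\frac{4R_0}{\zeta^2\beta K}+\frac{8\beta V}{\zeta^2}. \tag{7}$$

*In particular, with one sample per iteration:*

- *$\min_{k\le K}\mathbb E\|G_k\|^2\le\epsilon$ for a constant step $\eta=\Theta(\epsilon)$ and $K=\mathcal O(\epsilon^{-2})$;*
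- *$\min_{k\le K}\mathbb E\|G_k\|\le\epsilon$ for a constant step $\eta=\Theta(\epsilon^2)$ and $K=\mathcal O(\epsilon^{-4})$.*

The proof is in Appendices C and D. The conclusions persist if $\eta_0$ is replaced by any smaller positive constant. The steps can therefore also be taken below the cap stated by Bedi et al. The choice $\eta=\eta_0/\sqrt K$ makes (7) of order $K^{-1/2}$.

**Remark 1 (Why we bound the average).** The original statement concerns only the minimum over $k$. Under the standard initialization, $g_1=\beta u_1$, so (4) and Assumption 4.4 already give $\mathbb E\|G_1\|^2=\mathcal O(\eta^2)$. The minimum is then small even without Assumption 4.7, but for a reason unrelated to stationarity. Bound (7) does not rely on this effect.

**Remark 2 (The two estimates must be linked).** Take $F\equiv0$ on $\mathbb R$ and $\psi(\theta)=\theta^2/2$. Let $u_k,v_k$ be fresh standard normal variables, equal if $\theta_k=\theta_{k-1}$ and independent otherwise. Assumptions 4.3–4.6 hold. However, $G_k=g_k\ne0$ almost surely for $k\ge1$. Hence $\mathbb EG_k^2\ge1$ for all $k\ge2$, and also for $k=1$ if $\theta_1\ne\theta_0$.

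Assumption 4.2 is restrictive. For Example 1, the $\chi^2$-divergence between Cauchy laws (Nielsen & Okamura, 2021) gives

$$\operatorname{Var}(w_T(x))\ge\operatorname{Var}(w_0(x))=\frac{(\varphi(s_0)^\top(x-\theta))^2}{2\sigma^2},$$

which is unbounded on $\mathbb R^d$ unless $\varphi(s_0)=0$. The same two lemmas give a guarantee that does apply to this policy.

**Theorem 4.11.** *Consider policy search under Assumption 4.1 alone, with the standard initialization. If $2\bar\ell\eta/\zeta\le\beta\le1$, then $\|g_k\|\le2M$ for all $k$, and*

$$\frac1K\sum_{k=1}^K\mathbb E\|G_k\|^2\le\frac{4\Delta}{\zeta\eta K}+\frac{2M^2}{\zeta^2\beta K}+\frac{8\beta M^2}{\zeta^2}. \tag{8}$$

*Hence both complexity bounds of Theorem 4.10 hold for every $C_1\ge2\bar\ell/\zeta$.*

The proof is in Appendix E.

## 5. Conclusion

The convergence of SRMA follows from one Hessian bound and two summed inequalities. Taken in mean, the Hessian bound gives smoothness of the return. Taken in mean square, it controls the tracking noise. Taken pathwise, it removes the IS assumption when $C_1\ge2\bar\ell/\zeta$. We do not address whether that assumption can be removed for smaller $C_1$.

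# Appendix

## A. Proof of Lemma 4.8

Regard the trajectory as infinite and independent of $T$. Then $(w_t(x))_{t\ge0}$ is a martingale with mean one.

The Hessian of the product $w_t$ has $t+1$ terms containing a second derivative and $t(t+1)$ terms containing two first derivatives. So (1) gives

$$\|\nabla w_t\|\le(t+1)B\,w_t,\qquad\|\nabla^2w_t\|\le(t+1)(t+2)B^2\,w_t. \tag{9}$$

Since $w_t(\theta)=1$, the first inequality yields $\|\nabla\hat F(\theta)\|\le U_RB\sum_t(t+1)\gamma^{t/2}=M$. It also yields $w_t(y)\le e^{(t+1)B\|y-\theta\|}$. The second inequality yields

$$\|\nabla^2\hat F(y)\|\le U_RB^2\sum_{t\ge0}(t+1)(t+2)\gamma^{t/2}\,W_t,\qquad W_t:=\mathbf 1_{\{T\ge t\}}w_t(y). \tag{10}$$

By a change of measure,

$$F(y)=-\sum_{t\ge0}\gamma^t\,\mathbb E[r_tw_t(y)]=\mathbb E\hat F(y).$$

Each term may be differentiated twice under the expectation, because the derivatives of $w_t$ are locally bounded by constants. By (9) and $\mathbb Ew_t(y)=1$, the differentiated series converge absolutely in mean, uniformly in $y$. Hence $\nabla F=\mathbb E\nabla\hat F$ and $\nabla^2F=\mathbb E\nabla^2\hat F$.

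It remains to insert three bounds on $W_t$ into (10).

(a) We have $\mathbb EW_t=\gamma^{t/2}$, so $\|\nabla^2F(y)\|\le H(\gamma)$.

(b) Second moments of a martingale are nondecreasing, so $\mathbb EW_t^2\le\mathbb Ew_T(y)^2\le1+C$. By Minkowski's inequality, $(\mathbb E\|\nabla^2\hat F(y)\|^2)^{1/2}\le\sqrt{1+C}\,H(\sqrt\gamma)$.

(c) If $B\|y-\theta\|\le\frac14\log\frac1\gamma$, then $W_t\le\gamma^{-(t+1)/4}$, so $\|\nabla^2\hat F(y)\|\le\bar\ell$.

Integrating the Hessian along the segment from $\theta$ to $x$ proves each claim, with Minkowski's inequality used again in (b). ∎

## B. Proof of Lemma 4.9

We may assume that the right side of (6) is finite. Unbiasedness gives $\mathbb E[z_k|\mathcal F_k]=\nabla F(\theta_k)-(1-\beta)\nabla F(\theta_{k-1})$, so

$$e_k=(1-\beta)e_{k-1}+n_k.$$

The two terms are orthogonal in $L^2$. Hence $\mathbb E\|e_k\|^2\le(1-\beta)\mathbb E\|e_{k-1}\|^2+\mathbb E\|n_k\|^2$, and summing gives

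$$\beta\sum_{k=1}^K\mathbb E\|e_k\|^2\le\|e_0\|^2+\sum_{k=1}^K\mathbb E\|n_k\|^2. \tag{11}$$

Next use smoothness, (4), $L\eta\le\zeta/2$ and $\langle e_k,G_k\rangle\le\frac\zeta2\|G_k\|^2+\frac1{2\zeta}\|e_k\|^2$:

$$\frac{F(\theta_k)-F(\theta_{k+1})}{\eta}\ge\langle g_k-e_k,G_k\rangle-\frac{L\eta}2\|G_k\|^2\ge\frac\zeta4\|G_k\|^2-\frac1{2\zeta}\|e_k\|^2 .$$

The left sides sum to at most $\Delta/\eta$. Multiply by $4\zeta$, take expectations and insert (11). ∎

## C. Proof of Theorem 4.10

Let $X=\sum_{k=1}^K\mathbb E\|G_k\|^2$. This is finite by induction. Indeed, if $\theta_{k-1},\theta_k,g_{k-1}\in L^2$, then Assumptions 4.6, 4.4 and 4.7 put $u_k$ and $v_k$ in $L^2$. Then $g_k,\theta_{k+1}\in L^2$ by (3) and (4).

Assumption 4.5 gives $\mathbb E\|\nabla F(\theta_k)\|^2\le2m_2+2(1+m_3)\mathbb E\|G_k\|^2$. Centering does not increase second moments, so (5) and Assumptions 4.4 and 4.7 give

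$$\mathbb E\|n_k\|^2\le2\beta^2\big(V+m\,\mathbb E\|G_k\|^2\big)+2\ell^2\,\mathbb E\|\theta_k-\theta_{k-1}\|^2 .$$

For $k\ge2$ we have $\theta_k-\theta_{k-1}=-\eta G_{k-1}$. Therefore (6) implies

$$\zeta^2X\le\frac{4\zeta\Delta}\eta+\frac{2R_0}\beta+4\beta VK+4\eta\Big(C_1m+\frac{\ell^2}{C_1}\Big)X .$$

Since $\eta\le\eta_0$, the last term is at most $\zeta^2X/2$. This proves (7).

The right side of (7) has the form $A_1/(\eta K)+A_2\eta$, with $A_1,A_2$ independent of $\eta$ and $K$. It is at most $\epsilon$ when $\eta=\min\{\eta_0,\epsilon/(2A_2)\}$ and $K\ge2A_1/(\eta\epsilon)$. This is the first complexity bound. For the second, replace $\epsilon$ by $\epsilon^2$ and use $(\mathbb E\|G_k\|)^2\le\mathbb E\|G_k\|^2$. ∎

## D. Verification of Assumptions 4.3–4.7 for Policy Search

Apply Lemma 4.8 conditionally on $\mathcal F_k$, with $\theta=\theta_k$ and $x\in\{\theta_k,\theta_{k-1}\}$. Both estimates are unbiased, $\|u_k\|\le M$, and $\|\nabla F\|\le M$. Also $|F|\le U_R/(1-\gamma)$. So Assumptions 4.3–4.7 hold with

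$$m_0=M^2,\quad m_1=0,\quad m_2=2M^2,\quad m_3=2,\quad L=H(\gamma),\quad \ell=\sqrt{1+C}\,H(\sqrt\gamma).$$

Assumption 4.2 is used only for $\ell$. ∎

## E. Proof of Theorem 4.11

Suppose $\|g_{k-1}\|\le2M$, which is true for $k=1$. By (4), or because $\theta_1=\theta_0$ when $k=1$,

$$\|\theta_k-\theta_{k-1}\|\le2M\eta/\zeta\le\beta M/\bar\ell .$$

Lemma 4.8(c) applies at this distance, since with $q=\gamma^{1/4}$,

$$\frac{BM}{\bar\ell}=\frac{q(1-q)^3}{2(1-q^2)^2}\le1-q\le\log\frac1q .$$

Thus $\|u_k-v_k\|\le\beta M$, and (5) gives $\|z_k\|\le2\beta M$. It follows that $\|g_k\|\le(1-\beta)2M+2\beta M=2M$, which closes the induction.

Consequently $\mathbb E\|n_k\|^2\le4\beta^2M^2$ for all $k$. We also have $\|e_0\|\le M$ and $H(\gamma)\eta\le\bar\ell\eta\le\zeta/2$. Substituting in (6) gives (8). The complexity bounds follow as in Appendix C, with $\eta_0=1/C_1$. ∎
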